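# Low-Lying Spectrum of the Switching Dynamics on Biregular Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the switching dynamics on $(d_b,d_w)$-regular bipartite graphs with $M$ black and $N\le M$ white vertices, at any edge density $0<p<1$, with each switching performed at rate one. We prove that, as $N\to\infty$, its generator has the low-lying spectrum of the matrix Ornstein–Uhlenbeck process, uniformly in $M$ and $p$. After division by $MNp(1-p)$, the eigenvalues in any fixed bounded interval cluster at the integers. For each fixed $k$, the $k$-th cluster has exactly the dimension of the space of orthogonal polynomials of degree $k$ in the edge indicators, and its eigenspace is asymptotically that space. The spectral gap is $p(1-p)(MN+M+N)-1$, up to a relative error $O(N^{-2})$.

## 1. Introduction

The proofs of bulk universality for random regular graphs by Bauerschmidt, Huang, Knowles and Yau [BHKY], and for biregular bipartite graphs by Yang [Y], rest on an analogy between two Markov processes. The first, with generator $\mathcal Q$, performs random switchings on a graph. The second, with generator $\mathscr L$, is Dyson Brownian motion on matrices with vanishing row and column sums. For $N^\gamma\le d_b\le N^{2/3-\gamma}$, Yang bounds the mean of $\mathcal QF-\mathscr LF$ in terms of four derivatives of $F$.

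The operator $\mathscr L$ has equally spaced eigenvalues, and its eigenspaces are the Wiener chaoses. We ask whether $\mathcal Q$ inherits this structure. A Taylor expansion cannot decide this, because an eigenfunction of $\mathcal Q$ has no a priori smoothness.

The switching process has also been studied as a sampling algorithm. Let $\lambda_1$ be its spectral gap when each switching has rate one. For $d_b=d_w=1$ it is the random transposition shuffle, diagonalized by Diaconis and Shahshahani [DS]. Kannan, Tetali and Vempala [KTV] proved polynomial mixing for regular bipartite graphs. Tikhomirov and Youssef [TY] proved $\lambda_1\asymp Nd$ for $M=N$ and degree $3\le d\le N^{1/1143}$. Fu, Qin and Wang [FQW] proved $\lambda_1\ge2$ for arbitrary bipartite degree sequences. For non-bipartite graphs whose number of edges is at least a constant times the eighth power of the maximum degree, Robertson [R] found the gap up to a constant factor. Outside the solvable cases, these results give neither the constant in the gap nor the spectrum above it.

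In this paper we determine the asymptotics of any fixed number of spectral levels, with their multiplicities and eigenspaces. We assume only that $N$ is large, so the degrees may be fixed, growing, or proportional to the number of vertices. For example, for $d$-regular graphs with $M=N$ and any $1\le d\le N-1$,
$$\lambda_1=d(N-d)\Big(1+\frac2N\Big)-1+O\Big(\frac dN\Big).$$
This eigenvalue has multiplicity $(N-1)^2$, and the next one is $(2+o(1))\lambda_1$. The proof has three steps.

- **Step 1.** Show that the Gaussian Bochner identity holds, up to a factor $1+o(1)$, for *every* function of the graph, even when boundedly many entries are frozen.
- **Step 2.** Iterate it. For an eigenfunction with normalized eigenvalue $\lambda$, the $r$-th differences have squared norm close to $\lambda(\lambda-1)\cdots(\lambda-r+1)$. Positivity forces $\lambda$ to be almost an integer.
- **Step 3.** Show that each function in the $k$-th cluster is detected by a polynomial of degree $k$, and count dimensions.

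### 1.1. Acknowledgement of earlier ideas

Discrete Bochner identities were developed as a tool for spectral gaps in [BCDP]. The three-particle computation in Section 3.1 follows Caputo [C], whose method is also used in [FQW]. The falling factorials of Step 2 are classical in Gaussian space; see [L]. Approximate eigenspaces indexed by degree are known for high-dimensional expanders [KO, DDFH], under hypotheses on links that switch complexes generally fail (compare [R]). The appendix uses the Lyapunov argument of [BBCG] and McKay's switching method [Mc]. No result of these papers is assumed below.

### 1.2. Notation

A *cell* is a position in an $M\times N$ matrix, and a *line* is a row or a column. The all-ones $M\times N$ matrix is $J$, and matrices carry the inner product $\operatorname{Tr}(A^*B)$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on the fixed integers $K,k,r,s$, but never on $M,N,p$. We assume that $N$ is large in terms of these integers, and we set
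$$\varepsilon=N^{-1/88}.$$

## 2. The two generators and the main result

### 2.1. The Gaussian generator

Let $\mathscr M$ be the space of real $M\times N$ matrices with zero line sums. Its dimension is $n=(M-1)(N-1)$. The Dyson Brownian motion of [Y] is the Ornstein–Uhlenbeck process on $\mathscr M$ with drift $-\frac12H$. The operator $-2\mathscr L$ has eigenvalues $k=0,1,2,\dots$, with multiplicities $\binom{n+k-1}{k}$. Its $k$-th eigenspace consists of the polynomials of degree at most $k$ that are orthogonal to those of lower degree.

### 2.2. Analysis of switchings

Let $M\ge N$, and let $\Omega$ be the set of $M\times N$ zero-one matrices with row sums $d_b$ and column sums $d_w$, where $0<d_b<N$. Put
$$m=Md_b=Nd_w,\qquad p=d_b/N,\qquad q=1-p,\qquad \kappa=MNpq.$$
Expectations, norms and inner products of functions refer to the uniform measure on $\Omega$. For $A\in\Omega$ define
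$$H=A-pJ\in\mathscr M,\qquad R=HH^*H,\qquad T_r=\operatorname{Tr}(HH^*)^r,\qquad V=T_2/\kappa^2.$$
Since $T_1=\kappa$, we have $1/N\le V\le1$.

**Definition 2.1.** A *block* $B$ is the set of four cells lying in two given rows and two given columns. It is *switchable* at $A$ if $A|_B$ is a permutation matrix. In that case $\tau_BA$ is obtained by flipping these four entries. Otherwise $\tau_BA=A$.

Each $\tau_B$ is an involution of $\Omega$, so $P_BF=\frac12(F-F\circ\tau_B)$ defines an orthogonal projection. The function $P_BF$ vanishes where $B$ is not switchable. Projections of disjoint blocks, meaning blocks with no common cell, commute. Set
$$\Delta=2\sum_BP_B,\qquad \mathcal D=\Delta/\kappa .$$
Then $-\Delta$ performs each switching at rate one, and the generator of [Y] is $\mathcal Q=-\Delta/(2m)=-\frac q2\mathcal D$.

An *orientation* of $B$ is an ordering $(a,b;j,l)$ of its rows and of its columns. Given one, define $\xi_B$, $\sigma_B(A)\in\{0,\pm1\}$ and $\partial_B$ by
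$$\xi_B=(\mathbf e_a-\mathbf e_b)(\mathbf e_j-\mathbf e_l)^*,\qquad \tau_BA=A-\sigma_B(A)\xi_B,\qquad \partial_BF=2\sigma_BP_BF .$$
The function $\partial_BF$ is $\tau_B$-invariant. It is antisymmetric in $a,b$ and in $j,l$.

**Lemma 2.2.** *Let $w_e$ be the number of switchable blocks containing the cell $e$.*

(a) *We have $w_e=\kappa q+R_e\le m$ if $A_e=1$, and $w_e=\kappa p-R_e\le pm$ if $A_e=0$. Moreover $|R_e|\le\kappa V^{1/4}$.*

(b) *Entrywise, $\Delta H=\kappa H+R$. The number of switchable blocks is $(\kappa^2+T_2)/2\le\kappa^2$.*

(c) *At most $d_w$ switchable blocks contain two given cells. In particular, at most $d_w$ contain $e$ and use a given line not through $e$.*

*Proof.* With $\bar A=J-A$, the number $w_e$ is $(\bar AA^*\bar A)_e\le m$ in the first case and $(A\bar A^*A)_e\le d_bd_w=pm$ in the second. Substitute $A=pJ+H$ and $\bar A=qJ-H$, and use $H\in\mathscr M$. The rows and columns of $H$ have squared norms $Npq$ and $Mpq$, so $|R_e|\le\sqrt{\kappa}\,\|H\|_{\rm op}\le\kappa V^{1/4}$.

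Part (b) follows because $(\Delta A)_e=(2A_e-1)w_e$, and because the number of switchable blocks is $\frac12\sum_eA_ew_e$. For (c), there are at most $d_w$ blocks if the cells share a row, at most $d_b\le d_w$ if they share a column, and at most one otherwise. ∎

View lines as vertices and cells as edges of the complete bipartite graph. A cycle is *alternating* if its entries alternate between $0$ and $1$.

**Lemma 2.3.** *Suppose that non-crossing chords divide an alternating cycle into quadrilaterals. Then switching each quadrilateral once, in a suitable order, flips the cycle and changes no other entry.*

*Proof.* A chord splits the cycle into two cycles, one of which is alternating. Flip that one by induction. This flips the chord, so the other cycle becomes alternating, and flipping it restores the chord. ∎

### 2.3. The main result: the low-lying spectrum

Let $\mathscr P_k$ be the space of functions on $\Omega$ given by polynomials of degree at most $k$ in the entries of $A$, with $\mathscr P_{-1}=0$. Let $\mathscr C_k=\mathscr P_k\cap\mathscr P_{k-1}^\perp$ be the *$k$-th chaos*. Let $\mathscr E_k$ be the span of the eigenfunctions of $\mathcal D$ with eigenvalue in $[k-\frac12,k+\frac12)$. Write $\Theta_k$ and $\Pi_k$ for the orthogonal projections onto $\mathscr C_k$ and $\mathscr E_k$.

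**Theorem 2.4.** *For every integer $K\ge1$ there are $C_K,N_K$ such that the following holds for all $M\ge N\ge N_K$ and all degrees with $0<p<1$.*

(i) *Every eigenvalue of $\mathcal D$ in $[0,K+1]$ is within $C_K\varepsilon$ of an integer.*

(ii) *For $k\le K$,*
$$\dim\mathscr E_k=\dim\mathscr C_k=\big(1+O(1/N)\big)\binom{n+k-1}{k}.$$

(iii) *For $k\le K$, we have $\|\Pi_k-\Theta_k\|_{\rm op}\le C_K\sqrt\varepsilon$.*

Thus $\mathcal Q/(1-p)$ and $\mathscr L$ have asymptotically the same low-lying spectrum. The first cluster can be located much more precisely.

**Theorem 2.5.** *There is an absolute $N_0$ such that, for $M\ge N\ge N_0$ and $0<p<1$, the smallest positive eigenvalue of $\Delta$ is*
$$\lambda_1=pq\,(MN+M+N)-1+O(pq\,M/N).$$
*Its multiplicity is exactly $(M-1)(N-1)$, and the next eigenvalue is $(2+O(\varepsilon))\kappa$.*

Theorem 2.4 also gives the time correlations of arbitrary observables.

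**Corollary 2.6.** *In the setting of Theorem 2.4, let $A(t)$ be the stationary process with generator $-\mathcal D$. For all $f,g:\Omega\to\mathbb R$ and all $t\ge0$,*
$$\Big|\mathbb E\,f(A(0))g(A(t))-\sum_{k\ge0}e^{-kt}\langle\Theta_kf,\Theta_kg\rangle\Big|\le\big(O(\sqrt\varepsilon)+e^{-Kt}\big)\|f\|\,\|g\|.$$

In particular, as $N\to\infty$, an $L^2$-bounded sequence of observables decorrelates at a fixed time $t>0$ if and only if its projection on $\mathscr C_k$ tends to zero for each $k\ge1$.

*Remark 2.7.* For random transpositions the main term in Theorem 2.5 is $N-2/N$ and the true gap is $N$, so the error term cannot be improved in general. We have not optimized the exponent $1/88$, and we do not treat $K$ growing with $N$.

The map $A\mapsto J-A$ commutes with switchings and preserves $\kappa$ and the degrees of polynomials. We therefore assume $p\le\frac12$ from now on, and freely use
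$$m/2\le\kappa\le m,\qquad d_b\le d_w=m/N,\qquad 1/m\le1/N\le p.$$

## 3. An approximate Bochner identity

Let $S$ be a set of at most $s$ cells. A line is *pinned* if it meets $S$, and *free* otherwise. In this section, all sums over blocks run over blocks disjoint from $S$. Define
$$\mathcal D_S=\frac2\kappa\sum_BP_B,\qquad \mathcal G_S(F)=\langle F,\mathcal D_SF\rangle,\qquad \mathcal G'_S(F)=\frac4{\kappa^2}\sum_{B\cap B'=\emptyset}\|P_BP_{B'}F\|^2,$$
where pairs are ordered. These two forms play the roles of the squared norms of the gradient and the Hessian. Expanding the square gives
$$\|\mathcal D_SF\|^2=\mathcal O_S(F)+\mathcal G'_S(F),\qquad \mathcal O_S(F)=\frac4{\kappa^2}\sum_{B\cap B'\ne\emptyset}\langle P_BF,P_{B'}F\rangle .$$

**Proposition 3.1.** *For every $F:\Omega\to\mathbb R$,*
$$|\mathcal O_S(F)-\mathcal G_S(F)|\lesssim\varepsilon\,\big(\mathcal G_S(F)+\mathcal G'_S(F)\big).$$
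*Equivalently, $\|\mathcal D_SF\|^2=(1+O(\varepsilon))(\mathcal G_S(F)+\mathcal G'_S(F))$.*

We prove this with error $p$ in Lemma 3.2, and with error $p^{-21}N^{-1/4}$ in Lemma 3.4. The smaller of the two is at most $\varepsilon$, so the proposition follows.

We abbreviate the three forms to $\mathcal O,\mathcal G,\mathcal G'$. Both proofs use the following consequence of $2|xy|\le x^2+y^2$.

(∗) Suppose that for each $A$ we are given a symmetric set of pairs of switchable blocks, in which every block has at most $L$ partners. These pairs contribute at most $2L\mathcal G/\kappa$ to $\mathcal O$, in absolute value.

### 3.1. Sparse graphs

**Lemma 3.2.** $|\mathcal O-\mathcal G|\lesssim p\,(\mathcal G+\mathcal G')$.

*Proof.* By Lemma 2.2, a switchable block meets at most $2m+2pm$ switchable blocks. Hence $|\mathcal O|\lesssim\mathcal G$, and we may assume that $p$ is small in terms of $s$.

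An *$r$-window* $W$ is the intersection of $r$ rows with $r$ columns. Call it *clean* if it avoids $S$ and $A|_W$ is a permutation matrix, and let $1_W$ be the indicator of this event. Switchings inside $W$ preserve $1_W$, and their orbits on the event are copies of the symmetric group $\mathfrak S_r$.

For $r=2,3$, a clean $r$-window lies in $m(1+O(p))$ clean $(r+1)$-windows. Indeed, an extension is determined by its new entry $1$. Any $1$ will do if its lines are free, its row has no $1$ in the columns of $W$, and its column has no $1$ in the rows of $W$. This excludes at most $2rpm+2sd_w$ choices.

A clean $3$-window contains three switchable blocks, and any two of them overlap and span the window. So all but $O(pm)$ of the switchable blocks meeting a given one span a clean $3$-window with it. With $L_W=\sum_{B\subset W}P_B$, property (∗) gives
$$\mathcal O=\frac4{\kappa^2}\sum_{3\text{-windows }W}\big\langle1_WF,(L_W^2-L_W)F\big\rangle+O(p)\,\mathcal G .$$
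On a clean orbit, $L_W$ is half the Laplacian of $K_{3,3}$, with eigenvalues $0,\frac32,3$. Hence $L_W^2-L_W=\frac12L_W+\frac92\Sigma_W$ there. Here $\Sigma_W$ projects onto the sign character on each clean orbit, and is zero elsewhere. The terms $\frac12L_W$ contribute $(m/\kappa)(1+O(p))\mathcal G=(1+O(p))\mathcal G$.

To bound the sign terms, consider a clean orbit of a $4$-window $W'$. Suppose that $P_BP_{B'}F=0$ on it for all disjoint $B,B'\subset W'$. Then $(1-t)(1-t')F=0$ for all disjoint row transpositions $t,t'$. The joint kernel of these operators is $\mathfrak S_4$-invariant, and by the character table it contains only copies of the trivial and standard representations. Antisymmetrization over three rows kills both, so $\Sigma_WF=0$ on the orbit for every $3$-window $W\subset W'$. Comparing two fixed quadratic forms on $\mathbb R^{24}$, we get, for arbitrary $F$,
$$\sum_{W\subset W'}\|1_{W'}\Sigma_WF\|^2\lesssim\sum_{B,B'\subset W',\ B\cap B'=\emptyset}\|1_{W'}P_BP_{B'}F\|^2 .$$
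Now sum over $W'$. Each clean $3$-window has at least $m/2$ clean extensions, and two disjoint switchable blocks in a clean $4$-window determine that window. Thus $\kappa^{-2}\sum_W\|\Sigma_WF\|^2\lesssim\mathcal G'/m\le p\,\mathcal G'$. ∎

### 3.2. Dense graphs

Here the counts $w_e$ are predictable only when $V$ is small. The next lemma, proved in the appendix, says that a function of bounded energy cannot concentrate on the other graphs.

**Lemma 3.3.** *For every $G:\Omega\to\mathbb R$, we have $\mathbb E[VG^2]\lesssim N^{-1}\big(\|G\|^2+\mathcal G_S(G)\big)$.*

Apply this to $G=P_BF$ with frozen set $S\cup B$, and use $V^{1/4}\le N^{-1/4}(1+NV)$. Summing over $B$ gives
$$\frac1\kappa\sum_B\mathbb E\big[V^{1/4}(P_BF)^2\big]\lesssim N^{-1/4}(\mathcal G+\mathcal G').\tag{3.1}$$

**Lemma 3.4.** $|\mathcal O-\mathcal G|\lesssim p^{-21}N^{-1/4}(\mathcal G+\mathcal G')$.

*Proof.* Put $Z=(\mathcal G+\mathcal G')/\kappa$. We will use auxiliary switchings to place an arbitrary pattern in a $3$-window, and show that the differences of $F$ in the window behave like those of a linear function.

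*Step 1: reduction to windows.* From now on $W=(a_1,a_2,a_3;j_1,j_2,j_3)$ is a $3$-window with labelled lines that avoids $S$. Write $xx';yy'$ for the oriented block $(a_x,a_{x'};j_y,j_{y'})$, and set
$$I=\frac1{(MN)^3}\sum_W\mathbb E\big[\partial_{12;12}F\;\partial_{13;13}F\big],\qquad I_0=\frac1{(MN)^3}\sum_W\mathbb E\big[(\partial_{12;12}F)^2\big].$$
Ordered pairs of blocks with exactly one common cell correspond bijectively to labelled $3$-windows. If both blocks are switchable, then $\sigma_{12;12}=\sigma_{13;13}$.

By Lemma 2.2(c), a switchable block has $O(d_w)$ switchable partners that share two or more cells with it, or that share one cell and span a window meeting $S$. So (∗) gives $\mathcal O=\kappa(pq)^{-3}I+O(\mathcal G/N)$.

Each block avoiding $S$ occurs as $12;12$ in $4MN(1+O(1/N))$ windows. Hence $I_0=8(pq)^2\kappa^{-1}\mathcal G\,(1+O(1/N))$, and
$$\mathcal O-\mathcal G=\frac{\kappa}{(pq)^3}\Big(I-\frac{pq}8I_0\Big)+O(\mathcal G/N).\tag{3.2}$$

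*Step 2: frames.* A *frame* consists of a window $W$ together with an auxiliary free row and free column for each cell $e\in W$, all $24$ lines being distinct. Let $B_e$ be the block spanned by $e$ and its two auxiliary lines. The nine blocks $B_e$ are disjoint and avoid $S$. For a function $Y$ of the matrix and the frame, put
$$[Y]=(MN)^{-12}\sum_{\text{frames}}\mathbb E\big[Y\,\mathbf 1\{\text{all }B_e\text{ are switchable}\}\big].$$
On this event, switching the blocks $B_e$ produces $2^9$ matrices. For each $\omega\in\{0,1\}^{3\times3}$, exactly one of them has the pattern $\omega$ on $W$. Call it $A^\omega$.

Given $A$ and $W$, choose switchable blocks $B_e$ one at a time. By Lemma 2.2, the number of choices for $B_e$ is $w_e+O(d_w)$. Divided by $MN$, this is $pq^2+O(V^{1/4})$ if $A_e=1$, and $p^2q+O(V^{1/4})$ if $A_e=0$. Let $\mu$ be the Bernoulli$(p)$ product measure on patterns. It follows that, for any function $Y(A,W)$,
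$$\sum_\omega\mu(\omega)\,[Y(A^\omega,W)]=\frac{2^9}{(MN)^3}\sum_W\mathbb E\Big[Y(A,W)\big((pq)^{18}+O(V^{1/4})\big)\Big].\tag{3.3}$$
Also, for a block $B$ in a fixed position in $W$,
$$\big[(\partial_BF(A^\omega))^2\big]\lesssim(MN)^{-2}\kappa\,\mathcal G\le Z.\tag{3.4}$$

*Step 3: the differences hardly depend on the pattern.* Write $Y\simeq Y'$ if $[(Y-Y')^2]\lesssim Z/N$. Fix the position of an oriented block $B\subset W$. Let $A'$ be obtained from $A$ by at most $20$ switchings on lines of the frame. Let $B''$ be a block on lines of the frame that avoids $S$ and shares at most one line with $B$. We claim that
$$\partial_BF(\tau_{B''}A')\simeq\partial_BF(A').\tag{3.5}$$
The two blocks are disjoint, so the difference has absolute value $4|P_{B''}P_BF|(A')$. The positions of $B''$ and of the switchings may depend on $A$, but there are boundedly many possibilities, and we sum over all of them. For each possibility, $A\mapsto A'$ is a bijection of $\Omega$. The blocks $B,B''$ occupy at least three rows, three columns and one further line. So the squared difference has $[\,\cdot\,]$-value $\lesssim(MN)^{-3}N^{-1}\kappa^2\mathcal G'\le Z/N$, which proves (3.5).

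Next, if $B'\subset W$ is switchable in $\omega$, then
$$\partial_BF(\tau_{B'}A^\omega)\simeq\partial_BF(A^{\tau_{B'}\omega}).\tag{3.6}$$
Indeed, the two matrices differ exactly on the cells of $B_e\setminus\{e\}$ for $e\in B'$. These form an alternating cycle $v_0,\dots,v_{11}$, in which $v_0,v_3,v_6,v_9$ are the lines of $B'$ and the other vertices are auxiliary. The chords $v_2v_5$, $v_5v_8$, $v_8v_{11}$ and $v_{11}v_2$ cut it into five quadrilaterals. Each uses at most one line of $W$, and therefore avoids $S$. Lemma 2.3 and five applications of (3.5) give (3.6).

Now let $B$ be switchable in both $\omega$ and $\omega'$. If the patterns agree on $B$, then $A^\omega$ and $A^{\omega'}$ differ by switching blocks $B_e$ with $e\notin B$. Thus $\partial_BF(A^\omega)\simeq\partial_BF(A^{\omega'})$ by (3.5). If they disagree on $B$, the same holds after first using the $\tau_B$-invariance of $\partial_BF$ and (3.6).

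Let $\psi_B$ be the unweighted average of $\partial_BF(A^\omega)$ over the patterns in which $B$ is switchable. We have shown that
$$\partial_BF(A^\omega)\simeq\psi_B\,\mathbf 1\{B\text{ is switchable in }\omega\}.\tag{3.7}$$

*Step 4: linearity.* The array $\psi_{xx';yy'}$ is antisymmetric in each pair of indices. Extend it by zero when $x=x'$ or $y=y'$. For $y\ne y'$, choose $\omega$ whose three rows read $10,01,01$ in the columns $y,y'$. Let $A_1=A^\omega$, and let $A_2,A_3$ be obtained from it by the switching that moves $10$ to row $2$ or row $3$. Then
$$\partial_{xx';yy'}F(A_x)=F(A_x)-F(A_{x'}).$$
Summing around the triangle and using (3.6) and (3.7), we obtain
$$\psi_{12;yy'}+\psi_{23;yy'}+\psi_{31;yy'}\simeq0 .$$
The same argument applies to columns. Put $g_{xy}=\frac19\sum_{x',y'}\psi_{xx';yy'}$. The two relations give
$$\psi_{xx';yy'}\simeq g_{xy}-g_{xy'}-g_{x'y}+g_{x'y'}=\langle g,\xi_{xx';yy'}\rangle .$$

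The functional $[\,\cdot\,]$ is invariant under relabelling the lines of $W$, with the auxiliary lines relabelled accordingly. So the bilinear form $[\langle g,\xi\rangle\langle g,\xi'\rangle]$ is $\mathfrak S_3\times\mathfrak S_3$-invariant. On the irreducible space of $3\times3$ matrices with zero line sums, it is therefore a multiple of $\langle\xi,\xi'\rangle$. Since $\langle\xi_{12;12},\xi_{13;13}\rangle=1$ and $\langle\xi_{12;12},\xi_{12;12}\rangle=4$, the bound (3.4) and Cauchy–Schwarz give
$$[\psi_{12;12}\psi_{13;13}]=\tfrac14[\psi_{12;12}^2]+O(ZN^{-1/2}).\tag{3.8}$$

*Step 5: conclusion.* Under $\mu$, the block $12;12$ is switchable with probability $2(pq)^2$, and both blocks are switchable with probability $(pq)^3$. Apply (3.3) to the integrands of $I$ and $I_0$, using (3.4) and (3.7) on the left and (3.1) on the right. This gives
$$2^9(pq)^{18}I=(pq)^3[\psi_{12;12}\psi_{13;13}]+O(ZN^{-1/4}),$$
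$$2^9(pq)^{18}I_0=2(pq)^2[\psi_{12;12}^2]+O(ZN^{-1/4}).$$
By (3.8), $I-\frac{pq}8I_0=O(p^{-18}ZN^{-1/4})$. Inserting this in (3.2) proves the lemma. ∎

## 4. Higher differences and polynomials

### 4.1. Iterating the Bochner identity

Let $\mathbf B=(B_1,\dots,B_r)$ range over ordered $r$-tuples of disjoint blocks. Set
$$P_{\mathbf B}=\prod_iP_{B_i},\qquad \mathcal H_r=(2/\kappa)^r\sum_{\mathbf B}P_{\mathbf B},\qquad h_r=h_r(f)=\langle f,\mathcal H_rf\rangle\ge0 .$$
Thus $h_0=\|f\|^2$ and $\mathcal H_1=\mathcal D$. If $\mathbf B$ ranges over $(r-1)$-tuples and $S$ denotes the union of its blocks, then
$$h_r=(2/\kappa)^{r-1}\sum_{\mathbf B}\mathcal G_S(P_{\mathbf B}f),\qquad h_{r+1}=(2/\kappa)^{r-1}\sum_{\mathbf B}\mathcal G'_S(P_{\mathbf B}f).\tag{4.1}$$

**Lemma 4.1.** *For fixed $r\ge1$ and every $f$,*
$$\langle\mathcal H_rf,\mathcal Df\rangle=h_{r+1}+rh_r+O(\varepsilon)(h_1+\dots+h_{r+1}).$$

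*Proof.* The left side is $(2/\kappa)^{r+1}\sum_{\mathbf B,B'}\langle P_{\mathbf B}f,P_{B'}f\rangle$. Sort the terms by the number $t$ of blocks of $\mathbf B$ that meet $B'$. The projections of the other $r-t$ blocks commute with $P_{B'}$, so we may also apply them to the second factor.

The terms with $t=0$ give $h_{r+1}$. Those with $t=1$ give $r(2/\kappa)^{r-1}\sum\mathcal O_S(P_{\mathbf B}f)$, summed over $(r-1)$-tuples. By Proposition 3.1 and (4.1), this is $rh_r+O(\varepsilon)(h_r+h_{r+1})$.

For $t\ge2$, the integrand vanishes unless all the blocks are switchable. At a given $A$ there are $O(d_w)$ choices of $B'$ for each $\mathbf B$, and $O(m^t)$ choices of the $t$ overlapping blocks for each $B'$. By Cauchy–Schwarz, these terms are
$$\lesssim\kappa^{-r-1}\,(d_w\kappa^rh_r)^{1/2}\,(m^t\kappa^{r-t+1}h_{r-t+1})^{1/2}\lesssim N^{-1/2}(h_r+h_{r-t+1}).\qquad∎$$

Fix an orientation of every block, and put $\sigma_{\mathbf B}=\prod_i\sigma_{B_i}$. Where all the $B_i$ are switchable, they generate a cube on which $A$ equals a constant matrix plus $\frac12\sum_i\sigma_{B_i}\xi_{B_i}$. The operator $P_{\mathbf B}$ extracts the top Fourier term on this cube. So for $k$-tuples $\mathbf B$ and matrices $g_1,\dots,g_k$,
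$$P_{\mathbf B}\mathscr P_{k-1}=0,\qquad P_{\mathbf B}\prod_{i=1}^k\langle g_i,A\rangle=2^{-k}\sigma_{\mathbf B}\sum_{\pi\in\mathfrak S_k}\prod_{i=1}^k\langle g_{\pi(i)},\xi_{B_i}\rangle.\tag{4.2}$$

**Lemma 4.2.** *If $f\in\mathscr P_k$, then $\langle f,\mathcal Df\rangle\le(k+O(\varepsilon))\|f\|^2$.*

*Proof.* Use $\mathcal G_S(F)\le\|F\|\,\|\mathcal D_SF\|$ in (4.1). Cauchy–Schwarz and Proposition 3.1 give
$$h_r^2\le(1+O(\varepsilon))\,h_{r-1}(h_r+h_{r+1}).$$
By (4.2), $h_{k+1}=0$. Downward induction gives $h_r\le(k-r+1+O(\varepsilon))h_{r-1}$ for $1\le r\le k+1$. Take $r=1$. ∎

### 4.2. A Poincaré inequality with frozen entries

**Lemma 4.3.** *If $|S|\le s$, then $\big\|F-\mathbb E[F\mid A|_S]\big\|^2\le2\,\mathcal G_S(F)$ for every $F$.*

*Proof.* Proposition 3.1 gives $\mathcal D_S^2\ge\frac12\mathcal D_S$. It remains to show that any $A,A'\in\Omega$ agreeing on $S$ are joined by switchings that avoid $S$. Their difference decomposes into alternating cycles, so we may assume that it is a single cycle.

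If the cycle has a free vertex, divide it into quadrilaterals by chords from that vertex and apply Lemma 2.3.

Otherwise the cycle has at most $2s$ cells. Let $e$ be one of them. Up to a constant, $R_e$ equals $(AA^*A)_e$, which counts walks of length three. Each cell lies in at most $3d_w$ of these walks, so $R_e(A)-R_e(A')=O(d_w)$. Lemma 2.2(a) now gives
$$w_e(A)+w_e(A')=\kappa+O(d_w).$$
By Lemma 2.2(c), one of the two matrices has a switchable block through $e$ whose other two lines are free. After this block is switched, the matrices differ on a cycle with a free vertex. ∎

### 4.3. Detection by polynomials

We need the following estimate, proved in the appendix.

**Lemma 4.4.** *Let $\omega$ be a pattern with $r$ ones on a set $S$ of at most $s$ cells. If it has at most $d_b$ ones in each row and at most $d_w$ in each column, then $\mathbb P(A|_S=\omega)\asymp p^r$. Otherwise this probability is zero.*

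**Proposition 4.5.** *Fix $k\ge1$. If $h_{k-1}(f)\le2\,k!$, $h_k(f)\ge\frac12$ and $h_{k+1}(f)\le\frac18$, then $f$ is not orthogonal to $\mathcal H_k\mathscr P_k$.*

*Proof.* Let $\mathcal B$ be the set of all blocks. Define a symmetric tensor $\hat f\in\ell^2(\mathcal B)^{\otimes k}$ by $\hat f(\mathbf B)=\langle f,\sigma_{\mathbf B}\rangle$ on disjoint tuples, and by zero on all other tuples. Let $\Lambda$ be the orthogonal projection of $\ell^2(\mathcal B)$ onto the space of vectors $(\langle g,\xi_B\rangle)_B$, where $g$ ranges over all matrices. We show that $\hat f$ is large and close to $\Lambda^{\otimes k}\hat f$.

*Size.* Let $S$ be the union of the blocks of a disjoint $k$-tuple $\mathbf B$. If $\sigma_{\mathbf B}\equiv0$, then $P_{\mathbf B}f=0$. Otherwise $\|\sigma_{\mathbf B}\|^2\gtrsim p^{2k}$ by Lemma 4.4. The conditional expectation of $P_{\mathbf B}f$ given $A|_S$ is odd under each $\tau_{B_i}$, so it equals $\hat f(\mathbf B)\sigma_{\mathbf B}/\|\sigma_{\mathbf B}\|^2$. Summing Lemma 4.3 over $\mathbf B$ gives $h_k-2h_{k+1}\lesssim(\kappa p^2)^{-k}\|\hat f\|^2$. Therefore
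$$\|\hat f\|^2\gtrsim(\kappa p^2)^k.\tag{4.3}$$

*Linearity in one variable.* Fix a disjoint tuple $\mathbf B'=(B_2,\dots,B_k)$, and now let $S$ be its union. Put $\phi_B=\sigma_B\sigma_{\mathbf B'}$ if $B$ avoids $S$, and $\phi_B=0$ otherwise. Then $\hat f(B,\mathbf B')=\langle P_{\mathbf B'}f,\phi_B\rangle$.

Consider the Gram matrix $\Gamma_{BB'}=\langle\phi_B,\phi_{B'}\rangle$. It vanishes for disjoint $B,B'$, by oddness under $\tau_B$. Two distinct switchable blocks contain at least three ones. So by Lemma 4.4, the diagonal entries of $\Gamma$ are $O(p^{2k})$ and the others are $O(p^{2k+1})$.

Suppose that $B\cap B'=\{e\}$, and that the four lines of $B,B'$ not through $e$ are free. On a switchable block, $\sigma_B=\xi_B(e)(2A_e-1)$. Permuting free lines therefore shows that
$$\Gamma_{BB'}=\theta_e\,\xi_B(e)\,\xi_{B'}(e),$$
where $\theta_e=O(p^{2k+1})$ does not depend on $B,B'$, and $\theta_e=0$ for $e\in S$. Define $\Gamma^0_{BB'}=\sum_e\theta_e\xi_B(e)\xi_{B'}(e)$ for all $B,B'$. This matrix annihilates $\ker\Lambda$.

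The difference $\Gamma-\Gamma^0$ is supported on three kinds of pairs:

- the diagonal;
- pairs sharing two cells, of which there are $O(M)$ for each block;
- pairs sharing one cell $e$, in which some block has a pinned line not through $e$. Of the at most $MN$ blocks through $e$, only $O(M)$ have such a line.

Each block has four cells, so
$$\|\Gamma-\Gamma^0\|_{\rm op}\lesssim p^{2k}\big(1+pM+p\sqrt{M\cdot MN}\big)\lesssim p^{2k}\kappa N^{-1/2}.$$
Testing against unit vectors of $\ker\Lambda$ gives
$$\|(1-\Lambda)\hat f(\cdot,\mathbf B')\|^2\lesssim p^{2k}\kappa N^{-1/2}\|P_{\mathbf B'}f\|^2 .$$

*Conclusion.* Sum over $\mathbf B'$ and use $h_{k-1}\lesssim1$. The same bound holds in each of the $k$ variables, so
$$\|\hat f-\Lambda^{\otimes k}\hat f\|^2\lesssim N^{-1/2}(\kappa p^2)^k.$$
By (4.3), $\Lambda^{\otimes k}\hat f\ne0$. Hence $\sum_{\mathbf B}\hat f(\mathbf B)\prod_i\langle g_i,\xi_{B_i}\rangle\neq0$ for some $g_1,\dots,g_k$. By (4.2) and the symmetry of $\hat f$, this sum equals $\frac{\kappa^k}{k!}\big\langle f,\mathcal H_k\prod_i\langle g_i,A\rangle\big\rangle$. ∎

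## 5. Proof of the main results

### 5.1. Proof of Theorem 2.4

*Part (i).* Let $f$ be a unit eigenfunction of $\mathcal D$ with eigenvalue $0<\lambda\le K+1$. Then $h_1=\lambda$ and $\langle\mathcal H_rf,\mathcal Df\rangle=\lambda h_r$. Lemma 4.1 and induction give
$$h_r=\lambda\big((\lambda-1)\cdots(\lambda-r+1)+O(\varepsilon)\big),\qquad 1\le r\le K+2 .$$
Suppose that $k<\lambda<k+1$. Since $h_{k+2}\ge0$,
$$(k+1-\lambda)\prod_{i=1}^k(\lambda-i)\lesssim\varepsilon .$$
For $k=0$ this says that $\lambda\ge1-O(\varepsilon)$. For $k\ge1$ it implies $(k+1-\lambda)(\lambda-k)\lesssim\varepsilon$. This proves (i). Together with Lemma 4.3 for $S=\emptyset$, it also shows that $\mathscr E_0=\mathscr C_0$.

*Part (ii).* Let $1\le k\le K$. We claim that, uniformly over unit vectors $f\in\mathscr E_k$,
$$h_r(f)=k(k-1)\cdots(k-r+1)+O(\varepsilon),\qquad 0\le r\le k+1 .$$
This is clear for $r\le1$. Suppose it holds up to $r$. The vector $(\mathcal D-k)f$ lies in $\mathscr E_k$ and has norm $O(\varepsilon)$. Cauchy–Schwarz for the form $h_r$ then gives $\langle\mathcal H_rf,\mathcal Df\rangle=kh_r+O(\varepsilon)$, and Lemma 4.1 completes the induction.

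Proposition 4.5 now shows that no nonzero element of $\mathscr E_k$ is orthogonal to $\mathcal H_k\mathscr P_k$. By (4.2), $\mathcal H_k\mathscr P_k=\mathcal H_k\mathscr C_k$, so $\dim\mathscr E_k\le\dim\mathscr C_k$. On the other hand, Lemma 4.2 and the min-max principle give
$$\sum_{k\le K}\dim\mathscr C_k=\dim\mathscr P_K\le\sum_{k\le K}\dim\mathscr E_k .$$
So the dimensions agree for every $k\le K$.

To evaluate them, we show that
$$k!\binom{M-k}k\binom{N-k}k\le\dim\mathscr C_k\le\binom{n+k-1}k.\tag{5.1}$$
The upper bound counts monomials of degree $k$ in $n$ coordinates on $\mathscr M$.

For the lower bound, consider the sets $U=\{(a_i,j_i)\}_{i\le k}$ of cells in distinct rows and distinct columns, with all $a_i,j_i>k$. Put $A_U=\prod_{e\in U}A_e$. Given $U$, let $B_i=\{i,a_i\}\times\{i,j_i\}$. By (4.2), $P_{\mathbf B}$ kills $\mathscr P_{k-1}$ and every other $A_{U'}$, while $P_{\mathbf B}A_U=\pm2^{-k}\sigma_{\mathbf B}$. This function is nonzero by Lemma 4.4. So the $A_U$ are independent modulo $\mathscr P_{k-1}$, which proves (5.1). Both bounds in (5.1) equal $(1+O(1/N))(MN)^k/k!$.

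*Part (iii).* Write $\Pi_{\le k}$ and $\Theta_{\le k}$ for the partial sums. We prove $\|\Pi_{\le k}-\Theta_{\le k}\|_{\rm op}\lesssim\sqrt\varepsilon$ by induction on $k$, the case $k=0$ being known.

For a unit vector $f\in\mathscr C_k$, the induction hypothesis gives $\|\Pi_{\le k-1}f\|^2\lesssim\varepsilon$. By Lemma 4.2 and part (i),
$$k+O(\varepsilon)\ge\langle f,\mathcal Df\rangle\ge k-O(\varepsilon)+\tfrac12\|(1-\Pi_{\le k})f\|^2 .$$
Using the induction hypothesis on $\mathscr P_{k-1}$ as well, we get $\|(1-\Pi_{\le k})\Theta_{\le k}\|_{\rm op}\lesssim\sqrt\varepsilon$. For orthogonal projections of equal rank, this norm equals $\|\Pi_{\le k}-\Theta_{\le k}\|_{\rm op}$. ∎

*Proof of Corollary 2.6.* For $k\le K$, Theorem 2.4 gives $\|e^{-t\mathcal D}\Pi_k-e^{-kt}\Theta_k\|_{\rm op}\lesssim\sqrt\varepsilon$ uniformly in $t\ge0$, the difference being zero for $k=0$. The remaining parts of $e^{-t\mathcal D}$ and of $\sum_ke^{-kt}\Theta_k$ are positive operators of norm at most $e^{-Kt}$. ∎

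### 5.2. Proof of Theorem 2.5

We use two moment estimates from the appendix.

**Lemma 5.1.** *We have $\mathbb ET_2=\kappa\big(pq(M+N)-1\big)+O(d_w^2)$ and $\mathbb ET_3\lesssim\kappa d_w^2$.*

By (5.1), the map $g\mapsto\langle g,H\rangle$ identifies $\mathscr M$ with $\mathscr C_1$. This is an irreducible representation of $\mathfrak S_M\times\mathfrak S_N$. By Theorem 2.4 with $K=2$, the projection $\Pi_1$ maps it equivariantly and bijectively onto $\mathscr E_1$. So $\Delta$ acts on $\mathscr E_1$ as a scalar $\lambda_1$, of multiplicity $n$. The next eigenvalue is $(2+O(\varepsilon))\kappa$, because $\mathscr E_2\ne0$.

We locate $\lambda_1$ by Temple's argument. Let $\nu$ be $\kappa^{-1}$ times the sum, over all cells $e$, of the spectral measures of $\Delta$ at the centered functions $H_e$. It is a probability measure on $\{\lambda_1\}\cup[\frac32\kappa,\infty)$. By Lemma 2.2(b),
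$$\bar\lambda:=\int x\,d\nu=\kappa+\frac{\mathbb ET_2}\kappa,\qquad \operatorname{Var}(\nu)\le\int(x-\kappa)^2d\nu=\frac{\mathbb ET_3}\kappa .$$
Lemma 5.1 gives $\bar\lambda=\kappa(1+O(1/N))$. Since $\int(x-\lambda_1)(x-\frac32\kappa)\,d\nu\ge0$, we obtain
$$0\le\bar\lambda-\lambda_1\le\frac{\operatorname{Var}(\nu)}{\frac32\kappa-\bar\lambda}\lesssim\frac{d_w^2}\kappa\asymp\frac{pqM}N .$$
Substituting the value of $\mathbb ET_2$ finishes the proof. ∎

## 6. Appendix

### 6.1. Moment estimates, and Lemmas 3.3 and 5.1

Write $X=HH^*$ and $\nabla_BF=F\circ\tau_B-F$. Let $B$ be a switchable block with rows $a,b$ and columns $j,l$. Its increment is $\zeta=\tau_BA-A=uv^*$, where $u=\pm(\mathbf e_a-\mathbf e_b)$, $v=\mathbf e_j-\mathbf e_l$ and $u^*Hv=-2$. With $z=Hv+u$, we have
$$\nabla_BX=uz^*+zu^*,\qquad u^*z=0 .$$
Let $\delta_{ab}=u^*Xu\le2d_b$ and $\delta_{jl}=|Hv|^2\le2d_w$ be the Hamming distances between the two rows and between the two columns. Then $|z|^2=\delta_{jl}-2$, and expanding the traces gives
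$$\nabla_BT_2=4\langle R,\zeta\rangle+4(\delta_{ab}+\delta_{jl}-2),\tag{6.1}$$
$$\nabla_BT_3=6\langle XR,\zeta\rangle+6u^*X^2u+3|z|^2u^*Xu+6z^*Xz.\tag{6.2}$$

We sum over switchable blocks. Lemma 2.2(b) gives $\sum_B\zeta=-\kappa H-R$. The rows $a,b$ carry $(\delta_{ab}/2)^2$ switchable blocks, and $\delta_{ab}/2=Npq-X_{ab}$. Since $\sum_{a,b}X_{ab}=0$ and $|X_{ab}|\le Npq$,
$$\sum_B\delta_{ab}=\sum_{a,b}(Npq-X_{ab})^3=\kappa^2Npq+O(d_bT_2).$$
Columns are treated in the same way. Hence (6.1) yields
$$\tfrac14\Delta T_2=\kappa T_2+T_3-\kappa^2\big(pq(M+N)-1\big)+O(d_wT_2).\tag{6.3}$$

*Proof of Lemma 3.3.* At most $sm$ switchable blocks meet $S$, and each has $|\nabla_BT_2|\lesssim\kappa$. So (6.3) implies
$$\mathcal D_SV\ge4V-O(1/N).$$
By (6.1), $\sum_B(\nabla_BT_2)^2\lesssim mT_3+d_w^2\kappa^2\lesssim\kappa^2T_2$. In other words, $\sum_B(\nabla_BV)^2\lesssim V$. Using the invariance of the measure under $\tau_B$, and then Cauchy–Schwarz, we find
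$$\langle G^2,\mathcal D_SV\rangle=\frac1\kappa\sum_{B\cap S=\emptyset}\mathbb E[G\,\nabla_BG\,\nabla_BV]\le\mathbb E[VG^2]+O(1/\kappa)\,\mathcal G_S(G).$$
The two displays prove the lemma, since $\kappa\ge N/2$. ∎

*Proof of Lemma 5.1.* Lemma 3.3 with $G=1$ gives $\mathbb ET_2\lesssim\kappa d_w$. Now sum (6.2) over switchable blocks. Its first term contributes $-6\kappa T_3-6T_4$.

A pair of rows carries at most $d_b^2$ switchable blocks, so $\sum_Bu^*X^2u\le d_b^2MT_2$. Similarly, $\sum_Bv^*(H^*H)^2v\le d_w^2NT_2$. Also $z^*Xz\le2v^*(H^*H)^2v+2u^*Xu$. Thus $\mathbb E\Delta T_3=0$ gives
$$\kappa\,\mathbb ET_3\lesssim d_w\kappa\,\mathbb ET_2+d_w^2\kappa^2\lesssim d_w^2\kappa^2 .$$
The formula for $\mathbb ET_2$ follows by taking expectations in (6.3). ∎

### 6.2. Proof of Lemma 4.4

Patterns that violate the degree bounds do not occur. Let $\omega$ respect them, let $e=(a,j)$ be a cell with $\omega_e=1$, and let $\omega'$ be $\omega$ with this entry set to $0$. It suffices to prove
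$$\mathbb P(\omega)\asymp p\,\mathbb P(\omega').\tag{6.4}$$
Indeed, (6.4) gives $\mathbb P(\omega)\asymp p^r\,\mathbb P(A|_S=0)$ by induction, and summing over $\omega$ then gives $\mathbb P(A|_S=0)\asymp1$.

Double count the switchings through $e$ that avoid the rest of $S$. By Lemma 2.2(c),
$$\mathbb E\big[(w_e+O(d_w))\mathbf 1\{A|_S=\omega\}\big]=\mathbb E\big[(w_e+O(d_w))\mathbf 1\{A|_S=\omega'\}\big],\tag{6.5}$$
where both error terms are nonpositive.

Suppose first that $p>\frac14$. Then (6.5), Lemma 2.2(a) and $\mathbb EV\lesssim1/N$ give $q\,\mathbb P(\omega)=p\,\mathbb P(\omega')+O(N^{-1/4})$ for all such pairs of patterns. So the law of $A|_S$ is within $O(N^{-1/4})$ of the Bernoulli$(p)$ product law, and (6.4) follows.

Now let $p\le\frac14$. We have $w_e\ge m-2pm$ when $A_e=1$, and $w_e\le pm$ when $A_e=0$. So (6.5) gives $\mathbb P(\omega)\lesssim p\,\mathbb P(\omega')$.

For the reverse bound, take $A$ with pattern $\omega'$. Choose ones at cells $(a,l)$ and $(b,j)$ outside $S$. Because $\omega$ respects the degree bounds, there are at least $d_bd_w/(s+1)^2$ choices. Next choose a one at a cell $(c,i)$ on free lines with $A_{cl}=A_{bi}=0$. There are at least $m-2pm-2sd_w\ge m/4$ choices. The cells
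$$(a,j),\ (a,l),\ (c,l),\ (c,i),\ (b,i),\ (b,j)$$
form an alternating hexagon, and flipping it produces the pattern $\omega$. Each resulting matrix arises at most $m^2$ times, since its ones at $(c,l)$ and $(b,i)$ determine the hexagon. Hence $m^2\,\mathbb P(\omega)\gtrsim pm^2\,\mathbb P(\omega')$. ∎
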